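# How Much Rank Does a Random Walk Graph Kernel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ARK algorithms of Kang, Tong and Sun approximate the random walk kernel by replacing each graph with a matrix of low rank. They rely on the input being close to low rank, and they have no error bound for labeled graphs.

We show that undirected graphs need no such assumption. Consider undirected graphs with nonnegative weight matrix $W$, $d$ node labels, equal starting and stopping vectors, and a decay factor $c$ with $c\|W\|^2\le 1-1/\kappa$. Every such graph has a surrogate of rank
$$O\big(d/\varepsilon+d^2\log\kappa\,\log(1/\varepsilon)\big)$$
that preserves its kernel with every other such graph, compressed or not, to relative error $\varepsilon$. For this guarantee the rank is optimal up to a constant factor when $\varepsilon$ is small, $d\ge\varepsilon^{-\Omega(1)}$ and $\kappa\ge 64d^2$. Directed graphs can require rank $\Omega(\kappa/\varepsilon)$.

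The logarithm in $\kappa$ comes from a structural fact. In the undirected setting above, all walks whose labels are not of the form $abab\ldots$ together contribute no more than the walks of length zero, however large $\kappa$ is.

## 1 Introduction

The random walk kernel compares two graphs by counting pairs of walks with the same label sequence, discounted by a decay factor [8, 19]. An exact evaluation solves a linear system on the product graph. Kang, Tong and Sun [11] avoid this with ARK, which compresses each graph separately to rank $r$ and evaluates the kernel of the compressed graphs. Which graphs can be compressed in this way? How small can $r$ be, if we may use any low rank matrix in place of the truncated SVD?

The difficulty is the combination of labels and slow decay. Let $\kappa$ be the walk length at which the decay takes effect. Without labels, the linear system is a Stein equation, and classical rational approximation gives a rank logarithmic in $\kappa$ [3, 17]. With labels, the system is a sum of Kronecker products that do not commute, and that argument fails. The error bound of [11, Theorem 3.7] likewise covers only unlabeled symmetric matrices.

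We prove that the logarithm survives on undirected labeled graphs. An undirected walk can always retrace its last edge. Hence, whenever its labels do anything other than alternate, its weight is split among different label sequences. This acts as a decay that does not depend on $c$.

The paper makes three contributions. The first two concern undirected graphs with nonnegative weights, equal starting and stopping vectors, and $c\|W\|^2\le1-1/\kappa$.

1. **Structure.** The non-alternating label sequences contribute at most the length zero term of the kernel (Theorem 3.2).
2. **Algorithm.** A label-aware projection, which we call LARK, attains relative error $\varepsilon$ with rank $O(d/\varepsilon+d^2\log\kappa\log(1/\varepsilon))$. For $n$ nodes and $m$ edges it takes randomized time $(m+n)^{1+o(1)}\mathrm{poly}(d,1/\varepsilon,\log\kappa)$ in real arithmetic.
3. **Lower Bounds.** In the ranges listed in Table 1, both terms of the rank are necessary, already for simple unweighted graphs. These bounds apply to all surrogates that are accurate against both compressed and uncompressed graphs. On directed graphs the dependence on $\kappa$ is exponentially worse.

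| Graphs | Sufficient rank | Necessary rank | Range of the lower bound |
|---|---|---|---|
| Undirected | $O(\frac d\varepsilon+d^2\log\kappa\log\frac1\varepsilon)$ | same order | $d\ge\varepsilon^{-\eta}$, $\kappa\ge64d^2$ |
| Undirected, fixed $\kappa$ | $O(d/\varepsilon)$ | same order | $d\ge\varepsilon^{-\eta}$ |
| Directed, two labels | not treated | $\Omega(\kappa/\varepsilon)$ | $\kappa\ge2\log_2(1/\varepsilon)$ |

Table 1: Worst-case rank for relative error $\varepsilon$, in the sense of Definition 2. Here $\eta>0$ is any constant, and $\varepsilon$ is sufficiently small in the lower bounds.

Section 2 fixes the definitions. Section 3 analyzes walks on undirected graphs, and Section 4 derives the algorithm. Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries; Kernels and Surrogates

Table 2 collects the notation. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/2$. Primes refer to a second graph $G'$.

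| Symbol | Definition |
|---|---|
| $n,m,d$ | numbers of nodes, edges and labels |
| $W$, $S=\sqrt c\,W$ | weight matrix, without and with the decay |
| $L_a$ | diagonal 0/1 matrix selecting the nodes with label $a$ |
| $p,q$ | starting and stopping vectors; $p_a=L_ap$, $q_a=L_aq$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\Vert y\Vert_M^2$ | $y^TMy$ |
| $\preceq$ | positive semidefinite order |

Table 2: Notation.

### 2.1 Definition

A graph has entrywise nonnegative $W$, $p$ and $q$. It is *undirected* if $W$ is symmetric. With $\tilde L=\sum_aL_a\otimes L'_a$, the labeled kernel of [11] is
$$k(G,G')=(q\otimes q')^T\big(I-\tilde L(S\otimes S')\big)^{-1}\tilde L(p\otimes p').\tag{2.1}$$
For a label sequence, put $\Phi_G(a_0\ldots a_\ell)=q^TL_{a_\ell}S\cdots L_{a_1}SL_{a_0}p$. If $\|S\|,\|S'\|<1$, expanding (2.1) gives
$$k(G,G')=\langle\Phi_G,\Phi_{G'}\rangle.\tag{2.2}$$

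DEFINITION 1. (ADMISSIBLE GRAPH) *A graph is $\kappa$-admissible if $\|S\|^2=c\|W\|^2\le1-1/\kappa$.*

**Normalization.** Let $A$ be a symmetric adjacency matrix with positive degree matrix $D$. In the unnormalized case $W=A$, and uniform probabilities give $p=q$. In the normalized case we replace the transition matrix $AD^{-1}$ by $W=D^{-1/2}AD^{-1/2}$, and $p,q$ by $D^{-1/2}p,D^{1/2}q$. This leaves $\Phi_G$ unchanged, and every $c\le1-1/\kappa$ is admissible. A degree-proportional start and a uniform stop then give $p=q$, up to a scalar that does not affect relative errors.

**Colors.** The *color* of an edge is the set $e=\{a,b\}$ of its endpoint labels, where $a=b$ is allowed. Let $S_e$ retain the entries of $S$ of color $e$. For an undirected graph, the $S_e$ are symmetric and nonnegative, $S=\sum_eS_e$, and $\|S_e\|\le\|S\|$.

A *word* is a sequence $w=e_1\ldots e_\ell$ of colors, and $S_w=S_{e_\ell}\cdots S_{e_1}$. A word is *pure* if it uses at most one color, and *mixed* otherwise. A label sequence has a pure word exactly when it is *alternating*, meaning that $a_{t+2}=a_t$ for all $t$. A first label and a word determine at most one label sequence. In particular, $S_wp_a$ is supported on a single label.

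Put
$$T_e=S_e\otimes S'_e,\qquad T=\sum_eT_e,\qquad x_p=\sum_ap_a\otimes p'_a,\qquad x_q=\sum_aq_a\otimes q'_a .$$
Entrywise $0\le T\le S\otimes S'$, so $\|T\|\le1-1/\kappa$ for admissible graphs. Since $T\tilde L=\tilde L(S\otimes S')\tilde L$,
$$k(G,G')=x_q^T(I-T)^{-1}x_p=\sum_wx_q^T(S_w\otimes S'_w)x_p.\tag{2.3}$$

DEFINITION 2. (SURROGATE) *A surrogate $\hat G$ is a finite labeled node set with an arbitrary real matrix $\hat S$ and real vectors $\hat p,\hat q$, such that $\Phi_{\hat G}$ is square summable. Its rank is that of $\hat S$, and its kernels are given by (2.2).*

*We write $r^*(d,\kappa,\varepsilon)$ for the least $r$ with the following property. Each undirected $\kappa$-admissible graph $G$ with $d$ labels and $p=q$ can be assigned a surrogate $\hat G$ of rank at most $r$ so that, for all such $G$ and $G'$, both $k(\hat G,\hat G')$ and $k(\hat G,G')$ lie in $(1\pm\varepsilon)k(G,G')$.*

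Square summability says that the walk series of $\hat G$ with itself converges. The condition on $k(\hat G,G')$ says that $\hat G$ can stand in for $G$, rather than merely encode it.

### 2.2 Truncated SVD

ARK takes $\hat S$ to be the top $r$ SVD of $S$. This can be far from the best choice, even without labels.

PROPOSITION 2.1. *There are arbitrarily large unlabeled, undirected, 2-admissible graphs with $p=q$ on which the top $r$ SVD has relative error at least $5/64$ for every $r\le n/6$, while a surrogate of rank 2 is exact.*

*Proof.* Take the disjoint union of $n/6$ triangles and $n/4$ edges, with $c=1/8$ and $p=q=\mathbf 1/\sqrt n$. The feature for $\ell$ steps is $c^{\ell/2}(2^\ell+1)/2$, so $k(G,G)\le2$. The top $r$ singular vectors lie in the span of the triangle indicators. The truncated feature for $\ell\ge1$ therefore lies in $[0,c^{\ell/2}2^\ell/2]$. The term $\ell=1$ gives $k(G,G)-k(\hat G,\hat G)\ge5/32$.

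On the other hand, the indicators of all triangle nodes and of all other nodes span an invariant subspace containing $p$. Projecting onto it changes no feature. □

## 3 Structure of Walks: Undirected Graphs

In this section $S=\sum_eS_e$ is any finite sum of symmetric nonnegative matrices with $\|S\|<1$.

We use a standard change of coordinates. The vector $v=(I-S)^{-1}\mathbf 1$ is positive and satisfies $Sv<v$. Put
$$\pi_i=v_i^2,\qquad P_e(i,j)=S_e(i,j)v_j/v_i,\qquad\alpha_e(i)=\sum_jP_e(i,j).$$
The map $y\mapsto(y_i/v_i)_i$ is an isometry onto $\ell^2(\pi)$ that takes $S_e$ to $P_e$. Moreover, $\pi_iP_e(i,j)$ is symmetric in $i,j$, and $\sum_e\alpha_e(i)<1$. We call these *Markov coordinates*.

### 3.1 Mixed Words

A *block* is a word $e^\ell f$ with $\ell\ge1$ and $f\ne e$.

LEMMA 3.1. (WEIGHT OF MIXED WORDS) *We have*
$$\sum_{w\ \mathrm{mixed}}S_w^TS_w=\sum_{w\ \mathrm{mixed}}S_wS_w^T\preceq I,\qquad\sum_{w\ \mathrm{block}}S_w^TS_w\preceq\tfrac12I.$$

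*Proof.* The equality holds because reversal preserves the set of mixed words. For the inequalities, work in Markov coordinates. Cauchy–Schwarz gives $(P_ey)_i^2\le\alpha_e(i)\sum_jP_e(i,j)y_j^2$. By symmetry, with $0/0=0$,
$$\sum_i\pi_i\frac{(P_ey)_i^2}{\alpha_e(i)}\le\sum_j\pi_j\alpha_e(j)y_j^2.\tag{3.1}$$
In particular $P_f^2\preceq\mathrm{diag}(\alpha_f)$ on $\ell^2(\pi)$. Inversion reverses the order of positive definite operators, so
$$\sum_{\ell\ge1}P_f^{2\ell}=(I-P_f^2)^{-1}-I\preceq\mathrm{diag}\Big(\frac{\alpha_f}{1-\alpha_f}\Big).$$

Fix $e$ and let $z=P_ey$, which vanishes wherever $\alpha_e$ does. We have $1-\alpha_f\ge\alpha_e$ for $f\ne e$, and $\sum_{f\ne e}\alpha_f\le1-\alpha_e$. Hence
$$\|z\|^2+\sum_{f\ne e}\sum_{\ell\ge1}\|P_f^\ell z\|^2\le\sum_i\pi_i\Big(1+\frac{1-\alpha_e(i)}{\alpha_e(i)}\Big)z_i^2=\sum_i\pi_i\frac{z_i^2}{\alpha_e(i)}.$$
Apply (3.1), sum over $e$, and return to the original coordinates:
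$$\sum_e\|S_ey\|^2+\sum_{e\ne f}\sum_{\ell\ge1}\|S_f^\ell S_ey\|^2\le\|y\|^2.\tag{3.2}$$

Write $\mu(w)=\|S_wy\|^2$ and $N_t=\sum_{|u|=t}\mu(u)$. Applying (3.2) to each $S_uy$ with $|u|=t$ gives
$$\sum_{|u|=t}\sum_{e\ne f}\sum_{\ell\ge1}\mu(uef^\ell)\le N_t-N_{t+1}.$$
Every mixed word has exactly one expression $uef^\ell$ with $e\ne f$ and $\ell\ge1$. Summing over $t$ proves the first inequality.

For the second, apply (3.2) to $S_uy$ for every pure word $u$, including the empty word, and add. The right side is $\sum_{u\text{ pure}}\mu(u)$, which is finite. The first sum on the left counts each nonempty pure word and each block once. The second sum counts each block again. After cancellation, $2\sum_{w\text{ block}}\mu(w)\le\|y\|^2$. □

The first inequality is sharp. Take a path with three differently labeled nodes, let $y$ indicate an end node, and let $c\uparrow1/2$. The sum of $\mu$ over all words tends to $\sum_\ell2^{\lfloor\ell/2\rfloor-\ell}=3$, and the sum over pure words tends to 2.

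THEOREM 3.2. (NON-ALTERNATING WALKS) *For undirected graphs with $\|S\|,\|S'\|<1$, the non-alternating label sequences contribute at most $\|x_p\|\|x_q\|$ to $k(G,G')$. If $p=q$ and $p'=q'$, this bound is the contribution of the walks of length zero.*

*Proof.* By (2.3), the contribution is
$$\sum_{w\text{ mixed}}\big\langle(S_w^T\otimes I)x_q,\ (I\otimes S'_w)x_p\big\rangle.$$
Apply Cauchy–Schwarz and Lemma 3.1. The length zero term is $x_q^Tx_p$. □

### 3.2 Pure Words

For a single color we use the classical Takenaka–Malmquist functions.

LEMMA 3.3. (RATIONAL APPROXIMATION) *For $0<\beta\le1/2$ there are $z_1,\ldots,z_s\in(-1,1)$, with $s=O(\log\kappa\log(1/\beta))$, such that the functions*
$$B(\lambda)=\prod_{i\le s}\frac{\lambda-z_i}{1-z_i\lambda},\qquad\psi_j(\lambda)=\frac{\sqrt{1-z_j^2}}{1-z_j\lambda}\prod_{i<j}\frac{\lambda-z_i}{1-z_i\lambda}$$
*satisfy $|B(\lambda)|\le\beta$ and $|\psi_j(\lambda)|\le\sqrt\kappa$ whenever $\lambda^2\le1-1/\kappa$, and*
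$$\sum_j\psi_j(\lambda)\psi_j(\lambda')=\frac{1-B(\lambda)B(\lambda')}{1-\lambda\lambda'}.\tag{3.3}$$

*Proof.* For $s=1$, (3.3) follows by expansion, and the general case telescopes. Setting $\lambda'=\lambda$ bounds $\psi_j$.

Write $\lambda=\tanh\theta$, so that $|\theta|\le\ln(2\sqrt\kappa)$. The factor with zero $\tanh t$ equals $\tanh(\theta-t)$. Use each integer $t$ with $|t|\le\lceil\ln(2\sqrt\kappa)\rceil$ exactly $\lceil\log_2(1/\beta)\rceil$ times. Every factor has modulus at most 1, and those with $t$ nearest to $\theta$ have modulus at most $1/2$. □

The next lemma adds the errors of different colors without losing a factor that depends on their number.

LEMMA 3.4. (ADDING COLORS) *For all vectors $y_e$,*
$$\Big\|\sum_eS_ey_e\Big\|_{I-S}^2\le20\sum_e\|y_e\|_{I-S_e}^2.$$

*Proof.* Let $\Sigma=\sum_e\|y_e\|_{I-S_e}^2$. In Markov coordinates, put $\alpha_0=1-\sum_e\alpha_e$ and $\mathcal D_e(y)=\frac12\sum_{i,j}\pi_iP_e(i,j)(y_i-y_j)^2$. Then
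$$\|y\|^2_{I-S_e}=\mathcal D_e(y)+\sum_i\pi_i(1-\alpha_e(i))y_i^2,\qquad\|y\|^2_{I-S}=\sum_e\mathcal D_e(y)+\sum_i\pi_i\alpha_0(i)y_i^2.$$
Let $g=\sum_e\alpha_ey_e$, with pointwise products. On an edge of color $e$, split $g(i)-g(j)$ into three differences through $y_e(i)$ and $y_e(j)$. This gives
$$\|g\|_{I-S}^2\le3\sum_e\mathcal D_e(y_e)+3\sum_i\pi_iV(i),\qquad V=\alpha_0g^2+\sum_e\alpha_e(g-y_e)^2.$$
At each node, $V$ is the variance of a variable equal to $y_e$ with probability $\alpha_e$, and to $y_0=0$ with probability $\alpha_0$. With the index 0 included in the sums,
$$V=\tfrac12\sum_{e\ne f}\alpha_e\alpha_f(y_e-y_f)^2\le2\sum_e\alpha_e(1-\alpha_e)y_e^2.$$
Thus $\|g\|^2_{I-S}\le6\Sigma$.

The $i$th entry of $\sum_eP_ey_e-g$ is $\sum_{e,j}P_e(i,j)(y_e(j)-y_e(i))$. By Cauchy–Schwarz, this vector has squared norm at most $2\sum_e\mathcal D_e(y_e)$. Since $I-S\preceq2I$, its squared $(I-S)$-norm is at most $4\Sigma$. Finally, $(\sqrt6+2)^2<20$. □

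## 4 Proposed Approximation: Undirected Labeled Graphs

### 4.1 Subspace

Set $\tau=\varepsilon/36$ and $\beta=(\varepsilon/180)^{1/4}$. Take $s$ and $\psi_j$ from Lemma 3.3, and set $\delta=\sqrt\varepsilon/(9d^2s\sqrt\kappa)$. These choices are common to all graphs.

For a graph $G$, let $\mathcal V$ consist of the nonzero vectors $p_a$ and $q_a$, scaled to unit length. Define
$$Z=\sum_{u\in\mathcal V}uu^T,\qquad Q=\sum_{w\text{ mixed}}S_wZS_w^T.$$
Lemma 3.1 gives $\mathrm{tr}\,Q\le2d$. The matrix $Q$ commutes with each $L_a$, since each $S_wu$ is supported on one label.

DEFINITION 3. (GOOD SUBSPACE) *A subspace $U\subseteq\mathbb R^n$ with orthogonal projector $\Pi$ is good if, for all $u\in\mathcal V$, all colors $e$, and all $j\le s$:*

1. *$U$ is invariant under every $L_a$, and contains $u$ and $S_eu$;*
2. *$\|(I-\Pi)Q(I-\Pi)\|\le\tau$;*
3. *$\|(I-\Pi)S_e^2\psi_j(S_e)u\|\le\delta$.*

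*Its surrogate has $\hat S=\Pi S\Pi$, with the original labels, $p$ and $q$.*

### 4.2 Approximation (Lark)

---
**Algorithm 1** LARK: surrogate of an undirected labeled graph

**Input:** an undirected $\kappa$-admissible graph $G$, and an accuracy $\varepsilon$.
**Output:** a surrogate $\hat G$.

1. $U_1\leftarrow$ the span of the eigenvectors of $Q$ with eigenvalue above $\tau$.
2. $U_2\leftarrow$ the span of $u$, $S_eu$ and $L_aS_e^2\psi_j(S_e)u$, over all $u\in\mathcal V$ and all $a,e,j$.
3. $\Pi\leftarrow$ the orthogonal projector onto $U_1+U_2$.
4. Return $G$ with $S$ replaced by $\Pi S\Pi$.
---

The subspace $U_1+U_2$ is good. So is $\mathbb R^n$, and hence the next theorem also covers an uncompressed partner. Write $k_p=x_p^T(I-T)^{-1}x_p$, and define $k_q$ likewise.

THEOREM 4.1. (CORRECTNESS OF LARK) *Let $\hat G,\hat G'$ be the surrogates of good subspaces of undirected $\kappa$-admissible graphs $G,G'$. Then*
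$$|k(G,G')-k(\hat G,\hat G')|\le\varepsilon\sqrt{k_pk_q}.$$
*If $p=q$ and $p'=q'$, then $(1-\varepsilon)k(G,G')\le k(\hat G,\hat G')\le k(G,G')$.*

*Proof.* Let $\mathbf P=\Pi\otimes\Pi'$. Put $X_p=(I-T)^{-1}x_p$ and $\hat X_p=(I-\mathbf PT\mathbf P)^{-1}x_p$, and likewise for $q$. Label invariance gives $\hat S_e=\Pi S_e\Pi$, so $k(\hat G,\hat G')=x_q^T\hat X_p$.

Since $x_p\in U\otimes U'$, we have $\hat X_p\in U\otimes U'$ and $\mathbf P(I-T)(X_p-\hat X_p)=0$. Thus $\hat X_p$ is the point of $U\otimes U'$ nearest to $X_p$ in the $(I-T)$-norm, and
$$k(G,G')-k(\hat G,\hat G')=(X_q-\hat X_q)^T(I-T)(X_p-\hat X_p).$$
It therefore suffices to show that $X_p$ is within $\sqrt{\varepsilon k_p}$ of $U\otimes U'$ in this norm. The argument for $q$ is the same.

Write $x=x_p$. Nonnegativity gives $\|x\|^2\le k_p$. Separate pure from mixed words, and apply (3.3) to each $(I-T_e)^{-1}$:
$$X_p=x+Tx+X_{\rm mix}+X_{\rm rat}+\sum_eT_ey_e,$$
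where
$$X_{\rm mix}=\sum_{w\text{ mixed}}\sum_aS_wp_a\otimes S'_wp'_a,\qquad X_{\rm rat}=\sum_{e,\ a\in e,\ j}S_e^2\psi_j(S_e)p_a\otimes S_e'^2\psi_j(S'_e)p'_a,$$
$$y_e=\big(B(S_e)\otimes B(S'_e)\big)T_e(I-T_e)^{-1}x.$$
The vector $x+Tx$ lies in $U\otimes U'$. We show that each of the other three terms is within $\frac13\sqrt{\varepsilon k_p}$ of that space.

*Mixed words.* As a matrix, $X_{\rm mix}=RR'^T$, where $R$ has columns $S_wp_a/\|p_a\|$ and $R'$ has columns $\|p_a\|S'_wp'_a$. Labels with $p_a=0$ are omitted. We have $RR^T\preceq Q$, and Lemma 3.1 gives
$$\|R'\|_F^2\le\sum_a\|p_a\|^2\|p'_a\|^2=\|x\|^2.$$
Therefore $\|(I-\Pi)RR'^T\|_F^2\le\tau\|x\|^2$. The same holds with the graphs exchanged. Since $I-\mathbf P\preceq(I-\Pi)\otimes I+I\otimes(I-\Pi')$ and $I-T\preceq2I$,
$$\|(I-\mathbf P)X_{\rm mix}\|^2_{I-T}\le4\tau\|x\|^2\le\varepsilon k_p/9.$$

*Rational terms.* The sum $X_{\rm rat}$ has $d^2s$ terms. By condition 3 and $|\psi_j|\le\sqrt\kappa$, each is within Euclidean distance $2\delta\sqrt\kappa\,\|p_a\|\|p'_a\|$ of $U\otimes U'$. The total distance in the $(I-T)$-norm is at most $3d^2s\delta\sqrt\kappa\,\|x\|\le\frac13\sqrt{\varepsilon k_p}$.

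*Remainder.* The symmetric matrices defining $y_e$ commute, so
$$\|y_e\|^2_{I-T_e}\le\beta^4\,x^TT_e^2(I-T_e)^{-1}x=\beta^4\sum_{\ell\ge2}x^TT_e^\ell x.$$
By nonnegativity, the sum of these bounds over $e$ is at most $\beta^4k_p$. Lemma 3.4, applied to $T=\sum_eT_e$, gives $\|\sum_eT_ey_e\|^2_{I-T}\le20\beta^4k_p=\varepsilon k_p/9$. □

THEOREM 4.2. (RANK OF LARK) *The subspace of Algorithm 1 has dimension $O(d/\varepsilon+d^2\log\kappa\log(1/\varepsilon))$, which therefore bounds $r^*(d,\kappa,\varepsilon)$. In addition, $r^*(d,\kappa,\varepsilon)=O(d\kappa^2/\varepsilon)$.*

*Proof.* The trace bound gives $\dim U_1\le2d/\tau$. At most $2d^2$ pairs $(e,u)$ have $S_eu\ne0$, and the range of $S_e$ is supported on at most two labels. Hence $\dim U_2\le2d+4d^2(s+1)$.

For the second bound, sum over all nonempty words in $Q$ and $X_{\rm mix}$, so that $X_p=x+X_{\rm mix}$. For $u\ge0$,
$$\sum_{|w|=\ell}\|S_wu\|^2\le\|S^\ell u\|^2\le(1-1/\kappa)^\ell\|u\|^2.$$
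Thus $\mathrm{tr}\,Q\le2d\kappa$ and $\|R'\|_F^2\le\kappa\|x\|^2$. Keep $\mathcal V$ and the eigenvectors of $Q$ with eigenvalue above $\varepsilon/(4\kappa)$. The estimate for mixed words then gives squared distance at most $\varepsilon k_p$, in dimension at most $2d+8d\kappa^2/\varepsilon$. □

### 4.3 Running Time

We count real arithmetic operations and charge cubic time for a dense eigendecomposition. We use the following solver [1, Theorems 2 and 5]. Let $N$ be a nonnegative $n\times n$ matrix with $m$ nonzeros and spectral radius below 1, and let $K$ bound the $\ell_1$ and $\ell_\infty$ operator norms of $(I-N)^{-1}$. Then a randomized algorithm solves a system in $I-N$ to relative residual $\zeta$ in time $(m+n)^{1+o(1)}\log^{O(1)}(K/\zeta)$.

THEOREM 4.3. (TIME COMPLEXITY OF LARK) *For an undirected $\kappa$-admissible graph, a good subspace of dimension $r=O(d/\varepsilon+d^2\log\kappa\log(1/\varepsilon))$ can be computed with high probability in time $(m+n)^{1+o(1)}\mathrm{poly}(d,1/\varepsilon,\log\kappa)$. Its surrogate takes $O(r^2)$ space, and the kernel of two surrogates takes $O(r^6)$ time.*

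*Proof.* The solver applies to $I-zS_e$ for $0\le z<1$. For $-1<z<0$, use $N=|z|\left(\begin{smallmatrix}0&S_e\\S_e&0\end{smallmatrix}\right)$ and right-hand side $(y,-y)$. In both cases $K=O(\kappa\sqrt n)$. Each factor $(S_e-zI)(I-zS_e)^{-1}$ has norm at most 1, so errors accumulate additively along a product of such factors. We can therefore apply $\psi_j(S_e)$ to any inverse polynomial accuracy in $nd\kappa/\varepsilon$ within the stated time. This provides conditions 1 and 3.

For condition 2, write $\mathcal W(Y)=\sum_{w\in\mathcal W}S_wYS_w^T$ for a set $\mathcal W$ of words. Let $\mathcal B$ be the set of blocks. Let $\mathcal F$ be the set of words consisting of a block followed by a possibly empty pure word. Every mixed word is uniquely a sequence of blocks followed by a word of $\mathcal F$. Hence
$$Q=\mathcal F\Big(\sum_{j\ge0}\mathcal B^j(Z)\Big).$$
By Lemma 3.1, neither $\mathcal B$ nor $\mathcal F$ increases the spectral norm of a symmetric matrix, and $\mathrm{tr}\,\mathcal B^j(Z)\le2d\,2^{-j}$.

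With $\mathcal R_e(Y)=\sum_{\ell\ge1}S_e^\ell YS_e^\ell$, we have
$$\mathcal B(Y)=\sum_{e\ne f}S_f\mathcal R_e(Y)S_f,\qquad\mathcal F(Y)=\mathcal B(Y)+\sum_e\mathcal R_e(\mathcal B(Y)).$$
If Lemma 3.3 is used with tolerance $\beta_1$, then $\sum_jS_e\psi_j(S_e)Y\psi_j(S_e)S_e$ is within $\beta_1^2\kappa\|Y\|$ of $\mathcal R_e(Y)$. So, given a factorization $Y=FF^T$, we can compute factored approximations of $\mathcal B(Y)$ and $\mathcal F(Y)$ to any inverse polynomial accuracy in $d\kappa/\varepsilon$. The number of columns grows by a factor $\mathrm{poly}(d,\log(\kappa/\varepsilon))$.

Set $J=\lceil\log_2(24d/\tau)\rceil$, $\gamma=\tau2^{-J}/24$ and $Y_0=Z$. Obtain $Y_{j+1}$ by approximating $\mathcal B(Y_j)$ within $\gamma$ and keeping the top $\lceil2d/\gamma\rceil$ eigenpairs. Let $E_j=\|Y_j-\mathcal B^j(Z)\|$. By the trace bound and Weyl's inequality, the discarded eigenvalues are at most $E_j+2\gamma$. Thus $E_{j+1}\le2E_j+3\gamma$, and $\sum_{j<J}E_j\le3\gamma2^J$.

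Let $\tilde Q$ approximate $\mathcal F(\sum_{j<J}Y_j)$ within $\gamma$. Then
$$\|\tilde Q-Q\|\le\gamma+3\gamma2^J+4d\,2^{-J}\le\tau/3.$$
Replace $\tilde Q$ by $\sum_aL_a\tilde QL_a$, which does not increase this error. Its eigenvectors with eigenvalue above $2\tau/3$ span a label-invariant space of dimension at most $6d/\tau$ that satisfies condition 2. All factors have $\mathrm{poly}(d,1/\varepsilon,\log\kappa)$ columns, which gives the time bound.

Finally, choose an orthonormal basis of $U$ with each vector supported on one label. In this basis the surrogate has $r$ nodes, and (2.1) is a linear system of order $r^2$. □

## 5 Lower Bounds

We construct examples that address three questions.

- **Q1** Is the term $d/\varepsilon$ necessary?
- **Q2** Is the term $d^2\log\kappa\log(1/\varepsilon)$ necessary?
- **Q3** Must the graphs be undirected?

Sections 5.2–5.4 answer them in order. All examples are simple and unweighted, with $p=q=\mathbf 1$.

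### 5.1 Setting

We only need to compare a graph with itself. Say that $\hat G$ *fits* $G$ if both $k(\hat G,G)$ and $k(\hat G,\hat G)$ lie in $(1\pm\varepsilon)k(G,G)$.

LEMMA 5.1. (HANKEL BOUND) *Let $u$ and $v$ range over two sets of nonempty label sequences, with nonnegative weights $\xi_u$ and $\zeta_v$. Suppose that $\sum_{uv=\mathbf a}\xi_u\zeta_v\le1$ for every label sequence $\mathbf a$. Let $H[u,v]=\sqrt{\xi_u\zeta_v}\,\Phi_G(uv)$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. If a surrogate of rank $r$ fits $G$, then*
$$\sum_{i>r}\sigma_i^2\le3\varepsilon\,k(G,G).$$

*Proof.* Define $\hat H$ from $\hat G$ in the same way. The value $\Phi_{\hat G}(uv)$ is a row vector depending on $v$, times $\hat S$, times a column vector depending on $u$. So $\hat H$ has rank at most $r$. By the weight condition,
$$\|H-\hat H\|_F^2\le\|\Phi_G-\Phi_{\hat G}\|^2=k(G,G)-2k(\hat G,G)+k(\hat G,\hat G)\le3\varepsilon k(G,G).$$
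Apply the Eckart–Young theorem for Hilbert–Schmidt operators. □

### 5.2 Accuracy

THEOREM 5.2. (LOWER BOUND FROM MIXED WORDS) *Let $d\ge6$ and $g=\lfloor d/3\rfloor$. For every integer $h\ge1$,*
$$r^*(d,\kappa,\varepsilon)\ge\frac g2\min\Big\{g^{h-1},\Big\lfloor\frac1{7h^264^h\varepsilon}\Big\rfloor\Big\}.$$

*Proof.* Let $t$ be the minimum, and assume $t\ge1$. Let $\mathcal I\subseteq\mathbb Z_g^h$ be a union of $t$ cosets of the subgroup generated by $(1,\ldots,1)$. Then $K=|\mathcal I|=gt$, and each coordinate takes each value $t$ times.

For each $i\in\mathcal I$, take a separate path with positions $j=0,\ldots,2h-1$. Give position $j$ the label $(j\bmod3,\ i_{j\bmod h})$. Set $c=1/8$, so that the graph is 2-admissible. There are $2hK$ nodes, and each label occurs at most $2ht$ times. Thus
$$k(G,G)\le2\|x_p\|^2\le8h^2tK.$$

Let $u_i$ and $v_i$ be the label sequences of the two halves of path $i$, each with weight 1. The first component of the labels forces a walk spelling $u_iv_{i'}$ to move forward at every step. The walk therefore traverses a whole path, and $i=i'$. Hence $H=8^{-(2h-1)/2}I_K$.

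If a surrogate of rank at most $K/2$ fitted $G$, Lemma 5.1 would give $4K\,64^{-h}\le24\varepsilon h^2tK$. This contradicts the choice of $t$. □

### 5.3 Decay Factor

We first need a bound on a Gram matrix.

LEMMA 5.3. *Let $h\ge1$, and let $\theta_1,\ldots,\theta_J$ be real numbers at pairwise distance at least $1/(2h)$. The matrix $C_{jl}=\cosh(\theta_j-\theta_l)^{-1/2}$ has least eigenvalue at least $c_0e^{-8\pi h}$, for an absolute constant $c_0>0$.*

*Proof.* The beta integral gives $\cosh(\theta)^{-1/2}=\int_{\mathbb R}\rho(t)e^{it\theta}dt$, where $\rho(t)$ is a positive constant times $|\Gamma(\frac14+\frac{it}2)|^2$. By Stirling's formula, $\rho(t)\ge c_0e^{-2|t|}$.

For frequencies separated by $\Delta$, the Montgomery–Vaughan inequality [14] states that
$$\int_{-R}^R\Big|\sum_ja_je^{it\theta_j}\Big|^2dt\ge(2R-2\pi/\Delta)\sum_j|a_j|^2.$$
Take $R=4\pi h$ and $\Delta=1/(2h)$. Restricting $a^TCa=\int\rho(t)|\sum_ja_je^{it\theta_j}|^2dt$ to $[-R,R]$ proves the claim. □

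THEOREM 5.4. (LOWER BOUND FROM PURE WORDS) *There is an absolute constant $\varepsilon_0>0$ such that, for all $d\ge1$, $\kappa\ge64d^2$ and $\varepsilon\le\varepsilon_0$,*
$$r^*(d,\kappa,\varepsilon)=\Omega\big(d^2\log\kappa\,\log(1/\varepsilon)\big).$$

*Proof.* Put
$$h=\Big\lfloor\frac{\ln(1/\varepsilon)}{104}\Big\rfloor,\qquad\Lambda=\Big\lfloor\tfrac12\ln\frac\kappa d\Big\rfloor-1,\qquad J=h\Lambda,\qquad\theta_0=1+\tfrac12\ln d.$$
The assumptions give $h,\Lambda\ge1$ and $\Lambda=\Omega(\log\kappa)$.

*The graph.* For $1\le j\le J$, choose $\theta_j\in[\theta_0+\frac{j-1/2}h,\ \theta_0+\frac jh]$ with $\lambda_j=\tanh\theta_j$ rational. Then $|\theta_j-\theta_l|\ge|j-l|/(2h)$. Write $\lambda_j=t_j/t_0$ with positive integers $t_j,t_0$, and set $c=t_0^{-2}$. For a sufficiently large $M$, choose a multiple $\nu_j$ of $t_j$ with $M\le\nu_j\cosh\theta_j\le2M$.

For each $j$ and each pair of labels $a\le b$, take $\nu_j/t_j$ disjoint copies of $K_{t_j,t_j}$, with sides labeled $a$ and $b$. The resulting graph has $\|S\|=\lambda_J$. It is $\kappa$-admissible because $\theta_J\le\frac12\ln\kappa$.

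*The kernel.* Put $F_\ell=\sum_j\nu_j\lambda_j^\ell$. A single label has feature $(d+1)F_0$. An alternating sequence with $\ell\ge1$ steps has feature $F_\ell$, or $2F_\ell$ if it is constant. All other features vanish.

Since $\nu_j\le4Me^{-\theta_j}$, we have $F_0=O(Mh/\sqrt d)$. The identity
$$1-\lambda_j\lambda_l=\frac{\cosh(\theta_j-\theta_l)}{\cosh\theta_j\cosh\theta_l}\tag{5.1}$$
gives $\sum_\ell F_\ell^2\le4M^2\sum_{j,l}1/\cosh(\theta_j-\theta_l)=O(M^2Jh)$. As $J\ge h$,
$$k(G,G)\le d(d+1)^2F_0^2+4d^2\sum_\ell F_\ell^2=O(d^2M^2Jh).$$

*The Hankel matrix.* For $a\le b$ and $i\ge0$, take as a row the alternating sequence of $i+2$ labels ending in $ba$. Take as a column the one beginning with $ba$. Give each the weight $\xi_i=\binom{2i}i4^{-i}$. Since $\sum_i\xi_iz^i=(1-z)^{-1/2}$, we have $\sum_{i+i'=\ell}\xi_i\xi_{i'}=1$, and Lemma 5.1 applies.

A row and a column concatenate to an alternating sequence only if they have the same pair $(a,b)$. So $H$ has $d(d+1)/2$ diagonal blocks. Each is once or twice
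$$\sum_j\nu_j\lambda_j^3\,y_jy_j^T,\qquad y_j(i)=\sqrt{\xi_i}\,\lambda_j^i.$$
Here $\langle y_j,y_l\rangle=(1-\lambda_j\lambda_l)^{-1/2}$. By (5.1), $\|y_j\|^2=\cosh\theta_j$, and the normalized vectors have the Gram matrix $C$ of Lemma 5.3. Also $\nu_j\lambda_j^3\|y_j\|^2\ge M\tanh^3(1)\ge0.4M$. Thus $H$ has $K=Jd(d+1)/2$ singular values that are at least $0.4c_0Me^{-8\pi h}$.

If a surrogate of rank at most $K/2$ fitted $G$, Lemma 5.1 would give
$$\varepsilon\ge c_1e^{-16\pi h}/h\ge c_1e^{-52h}\ge c_1\sqrt\varepsilon$$
for an absolute constant $c_1>0$. This is false for small $\varepsilon$. Therefore $r^*>K/2=\Omega(d^2\Lambda h)$. □

COROLLARY 5.5. (OPTIMAL RANK) *Fix $\eta>0$. Let $\varepsilon$ be sufficiently small in terms of $\eta$, and let $d\ge\varepsilon^{-\eta}$. If $\kappa\ge64d^2$, then*
$$r^*(d,\kappa,\varepsilon)=\Theta_\eta\big(d/\varepsilon+d^2\log\kappa\,\log(1/\varepsilon)\big).$$
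*If instead $\kappa\ge2$ is fixed, then $r^*(d,\kappa,\varepsilon)=\Theta_{\eta,\kappa}(d/\varepsilon)$.*

*Proof.* For small $\varepsilon$ we have $d\ge6$, so $g=\lfloor d/3\rfloor\ge\max\{d/4,d^{1/3}\}$. With $h=1+\lceil3/\eta\rceil$ we get $g^{h-1}\ge1/\varepsilon$, and Theorem 5.2 gives $\Omega_\eta(d/\varepsilon)$. Combine this with Theorems 4.2 and 5.4. □

For schemes like ARK, accuracy between two surrogates already implies the other condition used in these proofs. The components $G_i$ of our examples have rank at most $2h$ in Theorem 5.2, and rank 2 in Theorem 5.4. A scheme that leaves graphs of such small rank unchanged satisfies $k(\hat G,G)=\sum_ik(\hat G,\hat G_i)$.

### 5.4 Directed Graphs

THEOREM 5.6. (LOWER BOUND FOR DIRECTED GRAPHS) *Let $\varepsilon\le1/200$ and $\kappa\ge2\log_2(1/\varepsilon)$. There is a $\kappa$-admissible directed cycle with two labels such that every surrogate that fits it has rank at least $\kappa/(800\varepsilon)$.*

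*Proof.* Let $n=2^h$ be the largest power of two not exceeding $\kappa/(200\varepsilon)$. Then $1\le h\le\kappa$. Label a directed $n$-cycle by a binary de Bruijn sequence of order $h$, so that each string of $h$ labels occurs exactly once. Set $c=1-1/\kappa$.

A string of $j\le h$ labels occurs $n2^{-j}$ times. For each greater length, exactly $n$ strings occur, once each. Hence $k(G,G)\le n^2+n\kappa$.

Take as rows the strings of exactly $h$ labels, and as columns the strings of at least $h$ labels, all with weight 1. The $n$ rows of $H$ have disjoint supports. Each has squared norm $c^{2h-1}\kappa$, which is at least $\kappa/16$ because $c\ge4^{-1/\kappa}$.

If the rank were at most $n/2$, Lemma 5.1 would give $\kappa/32\le3\varepsilon(n+\kappa)\le0.03\kappa$, a contradiction. So the rank exceeds $n/2\ge\kappa/(800\varepsilon)$. □

## 6 Related Work

Three lines of work are closest to ours.

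**Random Walk Kernels.** The kernel goes back to Gärtner, Flach and Wrobel [8], and Vishwanathan et al. [19] compute it through matrix equations. Compressing each graph separately to low rank is the idea of Kang, Tong and Sun [11]. Ahmadinejad et al. [1] apply their solver to the product graph, with polylogarithmic dependence on the conditioning, but that graph can have order $mm'$ edges. Choromanski et al. [6] and Iamaletdinov et al. [9] avoid the product by sampling walks, whose lengths grow with $\kappa$. To our knowledge, no earlier bound for labeled graphs is both almost linear in the input size and polylogarithmic in $\kappa$ at fixed $d$ and $\varepsilon$.

Sugiyama and Borgwardt [18] observed that a small decay factor makes short walks dominate the kernel, an effect they call halting. Theorem 3.2 gives a limitation on undirected graphs that persists for every $c$ with $c\|W\|^2<1$.

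**Matrix Equations.** Rank bounds logarithmic in the condition number are classical for two-term equations [3, 17]. Lemma 3.3 and the unlabeled case of our upper bound belong to that theory, and the nearest point argument in Theorem 4.1 is the usual Galerkin principle. For more terms, Benner and Breiten [4] and Jarlebring et al. [10] treat the extra terms as a perturbation of a two-term operator, using low rank or contraction assumptions. Kressner and Uschmajew [12] give a general bound whose exponent of $1/\varepsilon$ grows with the condition number. Lemmas 3.1 and 3.4 use symmetry and nonnegativity instead, and they yield one subspace for all partner graphs.

**Low-Rank Models of Sequences.** Truncating a Gramian is the idea behind balanced truncation [15] and its extension to weighted automata [2]. The link between Hankel rank and the number of states is due to Carlyle and Paz [5] and Fliess [7], and weighted Hankel matrices appear in [13]. The Fourier argument in Lemma 5.3 follows Narcowich and Ward [16].

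## 7 Conclusions

We have bounded how far the low rank approach of ARK can be taken. For admissible graphs with equal starting and stopping vectors, the findings are these.

1. **Structure.** On undirected graphs, only alternating label sequences can outweigh the length zero term.
2. **Algorithm.** Every undirected graph has an accurate surrogate of rank $O(d/\varepsilon+d^2\log\kappa\log(1/\varepsilon))$, whatever its size and spectrum.
3. **Lower Bounds.** This rank is optimal in the range of Corollary 5.5, and directed graphs can need rank linear in $\kappa$.

Two questions remain open. For fixed $d\ge6$ and $\kappa$, Theorem 5.2 with $h=\lceil\log_{64g}(1/\varepsilon)\rceil$ and Theorem 4.2 place the exponent of $1/\varepsilon$ between $\log_2g/(6+\log_2g)$ and 1, where $g=\lfloor d/3\rfloor$. We have not determined it exactly. We also do not know the optimal rank when $\kappa$ grows but stays below $64d^2$.
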